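# Uniform Fairness for Robust Multiclass Log Loss Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair robust log-loss predictor of Rezaei et al. (2020) is a truncated logistic regression model. Its derivation covers two classes and two observed groups, and for equalized odds its formula takes the true label as an input. We solve a more general game, with any number of classes and overlapping groups, in which neither the label nor the protected attributes need be observed at testing time. Fairness is required under *every* distribution that matches the feature statistics. The solution is a softmax distribution with part of its mass reassigned. For two classes it is again a truncated logistic model, now with explicit input-dependent thresholds, and the earlier theorem is a special case. With $m$ fairness constraints and $n$ samples, we learn the solution with worst-case excess loss and constraint violation $\widetilde O(\sqrt{\log m/n})$, independently of the feature dimension, and we prove a matching lower bound. We also show that the two existing treatments of the unobserved label in this framework can leave a true positive rate gap arbitrarily close to one, even with unlimited data.

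## 1 Introduction

Group fairness criteria compare a classifier's decision rates across parts of a population. These parts are often defined by quantities that are unknown when a decision is made. *Equalized odds* and *equalized opportunity* (Hardt, Price, and Srebro 2016) refer to the true label. Even *demographic parity* (Calders, Kamiran, and Pechenizkiy 2009) refers to attributes that a decision maker may be unable to collect.

Rezaei et al. (2020) derived a fair classifier from a minimax log-loss game. Their main theorem shows that, for binary labels and two observed groups, the solution is logistic regression truncated at group-dependent constants. Under label-dependent criteria this solution is conditioned on the true label, which is then averaged out using an estimate. They leave unobserved group membership as an open direction.

Related work follows three lines.

*Single-approximator methods* measure fairness under the one distribution chosen by the adversary. Rezaei et al. (2021) do this under covariate shift, for binary labels and observed groups, and describe their predictor by an implicit equation.

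*Plug-in methods* transform estimates of the conditional label and group probabilities. They are available for the binary log loss (Wei, Ramamurthy, and Calmon 2021) and for multiclass and attribute-blind prediction (Alghamdi et al. 2022; Xian and Zhao 2024; Zhang et al. 2026). Their fairness with respect to unobserved variables depends on the accuracy or calibration of those estimates.

*Fixed-model methods* choose a hypothesis class first and then constrain it, either under the sampling distribution (Agarwal et al. 2018) or over an ambiguity set (Taskesen et al. 2020; Wang et al. 2020; Wang, Nguyen, and Hanasusanto 2021).

We take from the last line the idea of requiring fairness throughout an ambiguity set, but we optimize over all predictors, as Rezaei et al. (2020) do. Each fairness constraint faces its own approximator. Our main result, Theorem 1, solves this game. It contains their theorem and removes the restrictions to two classes, to two groups, and to observed labels and attributes. The solution is fair under the true distribution whether or not any model is well specified. Theorems 2 and 3 determine, up to logarithmic factors, how the error of learning it depends on the sample size and the number of constraints. Theorem 4 shows that, with expressive features, the deployed predictor approaches the smallest log loss of any fair predictor.

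## 2 Background

### 2.1 Fairness measures with unobserved variables

Let $(X,Z)\sim P$. The input $X$ holds everything available at testing time, including any observed protected attributes. The hidden part $Z=(A,Y)$ consists of the other protected attributes, which range over a finite set (possibly a singleton), and a label in $\{0,\dots,K-1\}$. The distribution $P$ may be a population or a training sample. A predictor $\mathbb P$ is a measurable map from inputs to the probability simplex $\Delta\subset\mathbb R^K$, and its decision is $\widehat Y\sim\mathbb P(X)$.

**Definition 1.** A *system of fairness constraints* consists of $m\ge1$ measurable functions
$$f_j(p,\mu;x,z)=c_j(x,z)^\top p+d_j(x,z)\,\mu_{i(j)},\qquad p\in\Delta,\quad \mu\in[0,1]^J,$$
scaled so that $\|c_j\|_\infty\le2$ and $|d_j|\le1$. A pair $(\mathbb P,\mu)$ is *fair* under a distribution if every $f_j(\mathbb P(X),\mu;X,Z)$ has nonpositive mean.

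The entries of $\mu$ are target rates chosen together with the predictor, a device also used by Xian and Zhao (2024). For an event $\gamma$ defined by $(x,z)$, the two functions
$$\mathbb I_\gamma(x,z)\,\big(\pm(p_k-\mu_i)-\varepsilon\big)\tag{1}$$
require that $\Pr(\widehat Y=k\mid\gamma)$ lie within $\varepsilon$ of $\mu_i$. For demographic parity, $\gamma$ ranges over the groups, which may overlap, and $i=k$. For equalized odds, $\gamma$ is a group intersected with $\{Y=y\}$, and $i=(y,k)$. Equalized opportunity keeps only $y=k=1$. Under a single distribution, suitable targets exist exactly when all the corresponding pairwise gaps are at most $2\varepsilon$.

### 2.2 Robust log loss and truncated logistic regression

Write $f_0(p,\mu;x,z)=-\log p_y$. For a bounded feature function $\phi$ with values in a Euclidean space, set $b=\mathbb E_P\phi(X,Z)$ and
$$\Xi=\big\{\mathbb Q(z|x):\ \|\mathbb E_{\mathbb Q}\phi(X,Z)-b\|\le\rho\big\}.$$
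In $\mathbb E_{\mathbb Q}$ the input keeps its distribution under $P$, so the true conditional distribution belongs to $\Xi$. For $\rho=0$ and $Z=Y$, minimizing the worst-case log loss over $\Xi$ gives logistic regression (Topsøe 1979; Grünwald and Dawid 2004).

Rezaei et al. (2020, Theorem 1) add the requirement that two events $\gamma_1,\gamma_0$, with frequencies $p_{\gamma_1},p_{\gamma_0}$, have equal positive rates. Let $\lambda$ be its multiplier, and let $\kappa$ equal $\lambda/p_{\gamma_1}$ on $\gamma_1$, $-\lambda/p_{\gamma_0}$ on $\gamma_0$, and zero elsewhere. In terms of a logistic probability $\sigma_1$, their solution is
$$\mathbb P(1)=\begin{cases}\min\{\sigma_1,1/\kappa\}&\kappa\ge0,\\ \max\{\sigma_1,1+1/\kappa\}&\kappa<0,\end{cases}\qquad \mathbb Q(1)=\mathbb P(1)\big(1+\kappa\,\mathbb P(0)\big).\tag{2}$$
Here and below $1/0=\infty$. Evaluating $\kappa$ requires the group and, for label-dependent criteria, the label.

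## 3 Formulation and Algorithms

### 3.1 Robust and uniformly fair log loss minimization

For $j=0,\dots,m$, define
$$R_j(\mathbb P,\mu)=\sup_{\mathbb Q\in\Xi}\mathbb E_{\mathbb Q}f_j(\mathbb P(X),\mu;X,Z).$$

**Definition 2.** The **Uniformly Fair Robust Log-Loss Predictor** solves
$$V=\inf_{\mathbb P,\mu}\big\{R_0(\mathbb P,\mu):\ R_j(\mathbb P,\mu)\le0,\ j=1,\dots,m\big\}.\tag{3}$$

Every feasible pair is fair under all of $\Xi$, and hence under $P$.

**Assumption 1.** For the uniform predictor $\mathbb U$ and some $\mu^\circ$, one of the following holds:

1. $\rho>0$ and $R_j(\mathbb U,\mu^\circ)<0$ for all $j\ge1$.
2. $\rho=0$, $P$ has finite support, some $\mathbb Q\in\Xi$ is everywhere positive, and $R_j(\mathbb U,\mu^\circ)\le0$ for all $j\ge1$.

For constraints (1) and $\rho>0$, the first case holds when $\varepsilon>0$ and the probabilities of the events $\gamma$ are bounded away from zero over $\Xi$. Positivity in the second case corresponds to the relative-interior condition used in the proof of (2).

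### 3.2 Parametric distribution form

We give the loss and each constraint a separate parameter vector. For $\theta=(\theta_0,\dots,\theta_m)$, let
$$h_j(p,\mu,\theta_j;x)=\max_z\big\{f_j(p,\mu;x,z)+\theta_j^\top(\phi(x,z)-b)\big\}+\rho\|\theta_j\|,$$
$$\mathcal L(\theta,\mu,\lambda)=\mathbb E\min_{p\in\Delta}\Big\{h_0(p,\mu,\theta_0;X)+\sum_{j=1}^m\lambda_jh_j(p,\mu,\theta_j;X)\Big\},\qquad\lambda\ge0.$$
These parameters also determine a softmax distribution and a convex piecewise linear fairness cost:
$$\sigma_k(x)\propto\exp\max_a\theta_0^\top\phi(x,a,k),\qquad G_x(p)=\sum_{j=1}^m\lambda_j\max_z\big\{f_j(p,\mu;x,z)+\theta_j^\top\phi(x,z)\big\}.$$
All theorems are proved in the supplementary materials.

**Theorem 1.** *Under Assumption 1, problem (3) has a solution, and*
$$V=\min_{\theta,\mu}\ \sup_{\lambda\ge0}\mathcal L(\theta,\mu,\lambda),$$
*where $\mathcal L$ is convex in $(\theta,\mu)$ and concave in $\lambda$. For every solution $(\mathbb P,\mu)$ there is a saddle point $(\theta,\mu,\lambda)$ such that the following hold for almost every $x$.*

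***(a) Any number of classes.** The predictor is*
$$\mathbb P(x)=\alpha(x)\sigma(x)+(1-\alpha(x))\,r(x).\tag{4}$$
*Here $\alpha(x)$ is the unique minimizer over $(0,1]$ of $g_x(\alpha)-\log\alpha$, where*
$$g_x(\alpha)=\min_{r\in\Delta}G_x(\alpha\sigma(x)+(1-\alpha)r),$$
*and $r(x)$ attains this minimum at $\alpha(x)$.*

***(b) Two classes.** Let $t\mapsto G_x(1-t,t)$ have breakpoints $0=t_0<\dots<t_N=1$ and slope $\kappa_i$ on $(t_{i-1},t_i)$. Then*
$$\mathbb P(1|x)=\min\big\{\overline t(x),\max\{\underline t(x),\sigma_1(x)\}\big\},\tag{5}$$
$$\overline t(x)=\max_i\min\Big\{t_i,\frac1{(\kappa_i)_+}\Big\},\qquad \underline t(x)=\min_i\max\Big\{t_{i-1},1-\frac1{(-\kappa_i)_+}\Big\}.$$
*Conversely, (5) evaluated at any saddle point solves (3).*

***(c) Observed events.** Suppose that no $c_j$ or $d_j$ depends on $z$, and set $\bar c(x)=\sum_j\lambda_jc_j(x)$. Then*
$$\alpha(x)=\frac1{\max\{1,\ \bar c(x)^\top\sigma(x)-\min_k\bar c_k(x)\}},\tag{6}$$
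*and $r(x)$ can be taken to have support in $\arg\min_k\bar c_k(x)$. There is a solution in which $r(x)$ depends on $x$ only through $(c_1(x),\dots,c_m(x))$.*

***(d) Approximators.** If $P$ has finite support, there are $\mathbb Q_0,\dots,\mathbb Q_m\in\Xi$ attaining $R_0,\dots,R_m$ such that*
$$\mathbb Q_0(Y=k|x)=\mathbb P(k|x)\big(1+\bar c_k(x)-\bar c(x)^\top\mathbb P(x)\big),\quad\text{where }\ \bar c(x)=\sum_{j\ge1}\lambda_j\mathbb E_{\mathbb Q_j}[c_j(x,Z)\mid x].\tag{7}$$

To recover (2), take the training distribution and $\rho=0$, let the whole record $(\mathbf x,a,y)$ be the observed input, and let $Z$ be the label. Write the equality constraint as two inequalities. Then $\bar c=(0,\kappa)$, and (4), (6) and (7) reduce to (2).

Part (c) explains what truncation means for many classes. Under demographic parity, when a softmax prediction is too costly for fairness, all its probabilities are scaled down by one factor. The freed mass goes to a distribution that depends only on group membership.

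Part (b) shows what replaces the unobserved label. Consider equalized opportunity with disjoint observed groups. Within one group, the two constraints (1) give
$$G_x(1-t,t)=\lambda_+(t-\ell_+(x))_++\lambda_-(\ell_-(x)-t)_++\text{const},$$
where $\ell_\pm(x)=\mu\pm\varepsilon\mp\theta_\pm^\top(\phi(x,1)-\phi(x,0))$. When $0<\ell_-\le\ell_+<1$, the logistic probability is truncated to
$$\big[\min\{\ell_-(x),\,1-1/\lambda_-\},\ \max\{\ell_+(x),\,1/\lambda_+\}\big].$$
Thus each constant threshold of (2) is combined with a learned linear score.

### 3.3 Learning and inference

Now let $P$ be a population observed through $n$ independent examples. Define
$$F_j(\mathbb P,\mu,\theta)=\mathbb E\,h_j(\mathbb P(X),\mu,\theta_j;X).$$
Lemma 1 shows that $F_j\ge R_j$. For a norm bound $B$, let
$$V_B=\inf\big\{F_0(\mathbb P,\mu,\theta):\ F_j(\mathbb P,\mu,\theta)\le0\ (j\ge1),\ \ \|\theta_j\|\le B\ (j\ge0)\big\}.$$
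The infimum still ranges over all predictors.

**Theorem 2.** *Let $\|\phi\|\le1$, $0\le\rho\le1$, $V_B<\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $(\widehat{\mathbb P},\widehat\mu)$ with*
$$R_0(\widehat{\mathbb P},\widehat\mu)\le V_B+e_n,\qquad\max_{j\ge1}R_j(\widehat{\mathbb P},\widehat\mu)\le e_n,$$
$$e_n=C\,(B+\log(Kn))\,\Lambda^{3/2}\sqrt{\frac{\Lambda+\log m}{n}},\qquad\Lambda=\log\frac{K(J+1)n}{\delta},$$
*where $C$ is an absolute constant. If $\rho>0$, $B\ge\max\{3,\log K\}/\rho$, and the uniform predictor is feasible for (3), then $V_B=V$.*

For constraints (1), the rate on every event $\gamma$ is therefore within $\varepsilon+e_n/\mathbb Q(\gamma)$ of its target, simultaneously for all $\mathbb Q\in\Xi$. Assumption 1 is not needed, and $\varepsilon=0$ is allowed. Although there are $m+1$ parameter vectors, $m$ enters only through its logarithm. For the three criteria of Section 2.1, $J\le K^2$ however many groups there are.

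The output is an average of at most $n$ parametric predictors. Each solves the pointwise minimization in $\mathcal L$, restricted to probabilities of at least $1/(Kn)$. For two classes this is (5) clipped to that range. Inference uses only $x$.

The dependence on $m$ and $n$ cannot be improved, apart from powers of $\log n$.

**Theorem 3.** *Let $1\le N\le n$, $B\ge7$ and $\rho\le10^{-4}$. There is a binary problem with one feature, $J=1$, and $m=2^{N+1}$ demographic parity constraints with the following property. For every learner there is a distribution $P$ with $V_B<\infty$ on which, with probability at least $1/4$, the learner's output satisfies*
$$\max\Big\{R_0-V_B,\ \max_{j\ge1}R_j\Big\}\ge\frac1{40000}\sqrt{\frac Nn}.$$

### 3.4 Asymptotic convergence property

Fairness over all of $\Xi$ can be expensive when the features are weak. The expense vanishes as they become expressive. Let $\mathrm{OPT}$ be the infimum of the true log loss over pairs that are fair under $P$ alone.

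**Theorem 4.** *Suppose that $(\mathbb U,\mu^\circ)$ satisfies all constraints strictly under $P$, for some $\mu^\circ$. Let $\psi_1,\psi_2,\dots$ be bounded by one and have dense span in $L^1(P_X\times\text{counting measure})$. Run Algorithm 1 with $\phi=(2^{-i}\psi_i)_{i\le n}$, $\rho=0$, $B=n^{1/4}$ and $\delta=n^{-2}$. Almost surely, its true log loss converges to $\mathrm{OPT}$ and its true constraint violations converge to zero.*

Log loss and conditional KL divergence from $P$ differ by a constant. So the minimum-KL property that Rezaei et al. (2020) state for a label-conditioned predictor holds here for the predictor that is actually deployed.

## 4 Illustrative Behavior on Synthetic Distributions

The following calculations use population distributions and observed group membership $a\in\{0,1\}$. In both, any solution of (3) with constraints (1) has fairness gaps of at most $2\varepsilon$.

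### 4.1 Averaging out the label

Let $a$ be uniform and the only input. Let $Y=a$ with probability $1-\eta$, where $0<\eta<1/4$, and use all indicators of $(a,y)$ as features. In the game of Rezaei et al. (2020), equalized odds forces $\mathbb P(1|a,y)=u_y$ for two numbers $u_0,u_1$.

The approximator's label $Y'$ has the same distribution as $Y$ within each group. Hence $t=\Pr(Y'\ne Y)$ ranges over $[0,2\eta]$, and each kind of disagreement has probability $t/2$. Against $t=2\eta$, the unique best response is $u_0=2\eta$, $u_1=1-2\eta$. The loss of this response increases strictly with $t$, so it is the unique minimax predictor and every worst-case approximator has $t=2\eta$.

Their inference rule estimates the label probability by $\mathbb Q(1|a,0)/(\mathbb Q(0|a,1)+\mathbb Q(1|a,0))$. By moment matching, this equals $P(Y=1|a)$. The deployed probability is therefore $2\eta+(1-4\eta)P(Y=1|a)$. It depends only on $a$, so both its true and false positive rate gaps equal
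$$(1-4\eta)(1-2\eta)\longrightarrow1\qquad(\eta\to0).$$
Averaging out the label thus destroys fairness even when the label probabilities are exact.

### 4.2 Measuring fairness under one approximator

Let $\sigma(x)=1/(1+e^{-x})$ and $N\ge1$. In both groups, let $x$ take the values $N,\,-N,\,-N-2N^2$ with probabilities $\omega,\,2\omega,\,1-3\omega$, where $\omega\in(0,1/3)$ solves
$$(1-3\omega)\,\sigma(-N-2N^2)=\omega\,\sigma(N)/N.$$
In group 1, let $P(Y=1|x)=\sigma(x)$. Its positive examples have mean input $-N$ and total mass $\omega[(1+1/N)\sigma(N)+2\sigma(-N)]\le2\omega$. In group 0, place this same positive mass entirely at $x=-N$.

With features $y\cdot(1,x)$ for each group, the groups have identical statistics, so logistic regression returns $\sigma(x)$ for both. Under this fitted distribution, the predictor $\sigma$ is exactly fair. Zero penalty weight therefore meets the selection rule of Rezaei et al. (2021), and a log-loss plug-in correction leaves $\sigma$ unchanged. Yet its actual true positive rate is $\sigma(-N)\to0$ in group 0, while in group 1 it is at least
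$$\frac{\sigma(N)^2}{(1+1/N)\sigma(N)+2\sigma(-N)}\longrightarrow1\qquad(N\to\infty).$$

## 5 Conclusions and Future Work

Giving each fairness constraint its own approximator extends truncated logistic regression to many classes, overlapping groups, and unobserved labels and attributes. The resulting predictor is fair under every distribution consistent with the feature statistics and can be learned at a nearly optimal rate.

Theorem 3 does not settle the dependence on $B$ or the powers of $\log n$. Algorithm 1 solves many convex programs and has not been evaluated empirically. It would be useful to know whether a single regularized solution of the empirical dual attains the same rate.

---

# Supplementary Materials

## Appendix A. Proofs

### A.1 Moment duality

Duality of the following kind is standard for minimax classifiers (see Mazuelas, Shen, and Pérez 2020). We include the version that we need.

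**Lemma 1.** *Let $\mathbb E\max_z|f(X,z)|<\infty$, and put $R=\sup_{\mathbb Q\in\Xi}\mathbb E_{\mathbb Q}f$ and*
$$F(w)=\mathbb E\max_z\{f(X,z)+w^\top(\phi(X,z)-b)\}+\rho\|w\|.$$
*Then $R\le F(w)$ for all $w$. If $\rho>0$ or $P$ has finite support, equality holds for some $w$, and this $w$ satisfies $\rho\|w\|\le R-\mathbb E_Pf$.*

*Proof.* For $\mathbb Q\in\Xi$ we have $w^\top(\mathbb E_{\mathbb Q}\phi-b)+\rho\|w\|\ge0$. Adding this to $\mathbb E_{\mathbb Q}f$ gives $R\le F(w)$.

For $\rho=0$ and finite support, equality is linear programming duality. For $\rho>0$, consider
$$g(e)=\sup\{\mathbb E_{\mathbb Q}f:\|\mathbb E_{\mathbb Q}\phi-b-e\|\le\rho\}.$$
This function is concave and bounded above, and it is finite for $\|e\|\le\rho$. It therefore has a supergradient $-w$ at zero. For any conditional distribution $\mathbb Q$ and any $\|a\|\le\rho$, the choice $e=\mathbb E_{\mathbb Q}\phi-b+a$ gives
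$$\mathbb E_{\mathbb Q}f+w^\top(\mathbb E_{\mathbb Q}\phi-b+a)\le g(0)=R.$$
Maximizing over $\mathbb Q$ and $a$ gives $F(w)\le R$. Finally, replacing the maximum over $z$ by its mean under $P$ gives $F(w)\ge\mathbb E_Pf+\rho\|w\|$. ∎

### A.2 Proof of Theorem 1

**Existence.** For $j\ge1$, $R_j$ is a supremum of continuous affine functionals on $L^2(P_X;\mathbb R^K)\times\mathbb R^J$. The feasible set is thus nonempty, bounded, closed and convex, and so it is weakly compact. The functional $R_0$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence it is weakly lower semicontinuous. A solution $(\mathbb P^*,\mu^*)$ therefore exists, and $V\le\log K$.

In both cases of Assumption 1, some $\mathbb Q\in\Xi$ is bounded away from zero. In the first case, it is obtained by mixing $P(z|x)$ with a small amount of the uniform distribution. Thus $R_0<\infty$ implies the integrability required by Lemma 1.

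**Multipliers.** There is $\lambda^*\ge0$ such that
$$R_0(\mathbb P,\mu)+\sum_{j\ge1}\lambda_j^*R_j(\mathbb P,\mu)\ge V\qquad\text{for all }(\mathbb P,\mu).\tag{8}$$
In the first case, this is the multiplier theorem for a convex program with finite value and a strictly feasible point (Luenberger 1969, §8.3).

In the second case, $\Xi$ is a polytope, so $R_j\le0$ consists of one affine inequality for each vertex. A finite-dimensional convex program with finite value and affine constraints has multipliers if some feasible point lies in the relative interior of the objective's domain (Rockafellar 1970, Theorem 28.2). Counting the bounds on $\mu$ among the constraints, $(\mathbb U,\mu^\circ)$ is such a point. Taking $\lambda_j^*$ to be the sum of the vertex multipliers of constraint $j$ gives (8).

**Saddle point.** By Lemma 1, choose $\theta^*$ with $F_j(\mathbb P^*,\mu^*,\theta^*)=R_j(\mathbb P^*,\mu^*)$ for all $j$. For any $\theta$, $\mu$ and $\lambda\ge0$,
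$$\mathcal L(\theta^*,\mu^*,\lambda)\overset{(i)}\le\Big(F_0+\sum_j\lambda_jF_j\Big)(\mathbb P^*,\mu^*,\theta^*)\overset{(ii)}\le V\overset{(iii)}\le\mathcal L(\theta,\mu,\lambda^*).$$
Step (i) substitutes $\mathbb P^*(X)$ into the pointwise minimum. Step (ii) uses feasibility and optimality. Step (iii) applies Lemma 1 and (8) to a measurable pointwise minimizer.

So $(\theta^*,\mu^*,\lambda^*)$ is a saddle point with value $V$. At $\lambda=\lambda^*$, step (i) must be an equality, so $\mathbb P^*(x)$ attains the pointwise minimum almost everywhere. Each $h_j$ is jointly convex in $(p,\mu,\theta_j)$, and minimizing over $p$ preserves convexity. Concavity in $\lambda$ holds because the integrand is a minimum of affine functions.

We now drop the stars and the argument $x$. Up to a constant, the pointwise objective is
$$-\log\min_k\frac{p_k}{\sigma_k}+G(p).\tag{9}$$

**Part (a).** We have $\min_kp_k/\sigma_k\le1$. Minimizing (9) is therefore the same as minimizing $-\log\alpha+G(p)$ over $\alpha\in(0,1]$ and $p\in\Delta$ with $p\ge\alpha\sigma$. These $p$ are exactly the vectors $\alpha\sigma+(1-\alpha)r$ with $r\in\Delta$. The function $g$ is convex, as a partial minimum over a jointly convex set. Hence $g(\alpha)-\log\alpha$ is strictly convex and its minimizer is unique.

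**Part (b).** Write $G(t)=G(1-t,t)$. Up to constants, (9) equals
$$\Phi_1(t)=G(t)-\log t\ \text{ on }(0,\sigma_1],\qquad \Phi_0(t)=G(t)-\log(1-t)\ \text{ on }[\sigma_1,1).$$
The unique minimizer of $\Phi_1$ on $(0,1]$ is the largest $t$ with $t\,G'(t-)\le1$. Each number $\min\{t_i,1/(\kappa_i)_+\}$ satisfies this inequality, because slopes to the left of $t_i$ are at most $\kappa_i$. Conversely, if $t\in(t_{i-1},t_i]$ satisfies it, then $t$ is at most that number. So the minimizer is $\overline t$. By symmetry, $\underline t$ minimizes $\Phi_0$ on $[0,1)$.

If $\overline t<\underline t$, adding the two optimality inequalities would contradict the strict decrease of $\Phi_1-\Phi_0$. Hence $\underline t\le\overline t$.

If $\sigma_1>\overline t$, then $\overline t$ is a local minimizer of (9). If $\sigma_1<\underline t$, then $\underline t$ is. Otherwise (9) decreases up to $\sigma_1$ and increases after it. For $K=2$, (9) is strictly convex, so this proves (5) and shows that the minimizer is unique.

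For the converse, take any saddle point and let $\mathbb P$ be given by (5). For each $x$, the minimizers for nearby multipliers stay in a compact subset of $(0,1)$. By Danskin's theorem and uniqueness, the pointwise minimum has derivative $h_j(\mathbb P(x),\mu,\theta_j;x)$ in $\lambda_j$, one-sided if $\lambda_j=0$. The functions $h_j$ with $j\ge1$ are bounded, so $\partial\mathcal L/\partial\lambda_j=F_j(\mathbb P,\mu,\theta)$. Optimality of $\lambda$ gives $F_j\le0$ and $\lambda_jF_j=0$. Thus $F_0=\mathcal L=V$, and Lemma 1 shows that $(\mathbb P,\mu)$ solves (3).

**Part (c).** Here $G(p)=\bar c^\top p+\text{const}$. An optimal $r$ is supported on the smallest coordinates of $\bar c$, and
$$g(\alpha)=\alpha(\bar c^\top\sigma-\min_k\bar c_k)+\text{const}.$$
This gives (6).

Let $\mathbf c=(c_j(X))_{j\ge1}$. Replace $r$ by $\mathbb E[(1-\alpha)r\mid\mathbf c]/\mathbb E[1-\alpha\mid\mathbf c]$, using the first cheapest class when the denominator is zero. This preserves the support condition and every $\mathbb E[c_j^\top\mathbb P(X)]$. It also preserves $\mathbb P\ge\alpha\sigma$, so $F_0$ does not increase. The new predictor is therefore optimal.

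**Part (d).** By (8), $\mathbb P$ minimizes
$$\max_{\mathbb Q_0,\dots,\mathbb Q_m\in\Xi}\Big\{\mathbb E_{\mathbb Q_0}f_0+\sum_j\lambda_j\mathbb E_{\mathbb Q_j}f_j\Big\},$$
and by (4) all its entries are positive. The subdifferential of this maximum is the convex hull of the gradients at maximizing tuples. These tuples form a compact convex set, and the gradient is linear in the tuple. Hence a single maximizing tuple satisfies the stationarity condition
$$-\frac{\mathbb Q_0(Y=k|x)}{\mathbb P(k|x)}+\bar c_k(x)=\nu(x)\qquad\text{for all }k.$$
Multiplying by $\mathbb P(k|x)$ and summing gives $\nu=\bar c^\top\mathbb P-1$, which proves (7). If $\lambda_j=0$, then $\mathbb Q_j$ does not enter and may be any maximizer for $R_j$. ∎

### A.3 Proof of Theorem 3

Let $X=(i,u)\in\{1,\dots,N\}\times\{0,1\}$, let $Y=u$, and let $\phi(x,y)=\mathbb I(y=u)$. The value of $i$ is called the cell. The groups are all unions of cells, each with the constraints (1) for $k=1$ and $\varepsilon=0$. Put $\zeta=10^{-3}\sqrt{N/n}$. For $v\in\{\pm1\}^N$, let $P_v$ make $i$ uniform, with $P_v(u=1\mid i)=\frac12+v_i\zeta$.

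*Bounding $V_B$.* In each cell, let the predictor err with probability $10^{-3}$ on the rarer value of $u$. On the other value, let it err with probability
$$\frac{\zeta+(\frac12-\zeta)10^{-3}}{\frac12+\zeta}\in[10^{-3},3\cdot10^{-3}].$$
Every cell then has positive rate $\frac12$, so $F_j=0$ for $j\ge1$ with $\mu=\frac12$ and $\theta_j=0$. With $\theta_0=7>\log1000$, we obtain $V_B\le-\log0.997+7\rho<1/200$.

*Reduction to testing.* Given an output $(\mathbb P,\mu)$, set
$$a_i=\tfrac12\big(\mathbb P(1|i,1)+\mathbb P(1|i,0)\big),\qquad D_i=\mathbb P(1|i,1)-\mathbb P(1|i,0).$$
The positive rate of cell $i$ is $a_i+v_i\zeta D_i$. Let $\widehat v_i$ be the sign of $\mu-a_i$, with ties resolved as $+1$.

If $v$ and $v'$ differ in one coordinate, the KL divergence between their samples is at most $(n/N)\,4\zeta^2/(\frac14-\zeta^2)<2\cdot10^{-5}$. By Pinsker's inequality, under a uniform $v$ each sign is wrong with probability at least $0.4$. Hence, for some $v$, at least $N/5$ signs are wrong with probability at least $1/4$. On that event there are two cases.

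First, suppose that at least $N/10$ cells have $D_i<\frac12$. In each such cell, one value of $u$ receives its correct label with probability below $\frac34$. Then
$$R_0\ge\tfrac1{10}\cdot0.49\log\tfrac43>\tfrac1{80},$$
so $R_0-V_B>\zeta/40$.

Otherwise, at least $N/10$ cells have both a wrong sign and $D_i\ge\frac12$. In each of them, $v_i(a_i+v_i\zeta D_i-\mu)\ge\zeta/2$. At least half of these cells share the same $v_i$, and their union violates a constraint by at least $\zeta/40$. ∎

### A.4 Proof of Theorem 4

Fix $\eta>0$. Mix a nearly optimal fair pair with a small amount of $(\mathbb U,\mu^\circ)$. This gives a pair whose $f_j(x,z)$ are all bounded, with $\mathbb E_Pf_0\le\mathrm{OPT}+\eta$ and $\mathbb E_Pf_j\le-2\zeta$ for $j\ge1$, for some $\zeta\in(0,\eta)$.

By density, there are finitely supported vectors $\theta_j$, independent of $n$, with $\mathbb E\sum_z|f_j+\theta_j^\top\phi|\le\zeta$ for all large $n$. Then
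$$F_j=\mathbb E\max_z\{f_j+\theta_j^\top\phi\}-\mathbb E_P[\theta_j^\top\phi]\le\mathbb E_Pf_j+2\zeta.$$
Eventually $\|\theta_j\|\le n^{1/4}$, so $\limsup_nV_B\le\mathrm{OPT}+3\eta$. As $\eta$ was arbitrary, $\limsup_nV_B\le\mathrm{OPT}$.

Since $e_n\to0$ and $\sum_nn^{-2}<\infty$, Theorem 2 and the Borel–Cantelli lemma show that the violations vanish and that the upper limit of the loss is at most $\mathrm{OPT}$. Mixing the output with a vanishing amount of $(\mathbb U,\mu^\circ)$ makes it fair under $P$ and raises its loss by $o(1)$. So the lower limit is at least $\mathrm{OPT}$. ∎

## Appendix B. Optimization Details

### B.1 Algorithm for learning the predictor

The algorithm first finds a nearly optimal prediction function without estimating $\theta$. This keeps the $m+1$ parameter vectors out of the error bound. It then converts that function to parametric form.

Several ideas come from earlier work. Inserting the test input into a symmetric training problem follows Haussler, Littlestone, and Warmuth (1994). The successive refinements resemble recursive regularization and localization (Allen-Zhu 2018; Feldman, Koren, and Talwar 2020). Lemma 2 uses the projection of Hoeffding (1948) and is related to the stability of bagging (Soloff, Barber, and Willett 2024). Exponential weights over fairness constraints appear in Agarwal et al. (2018).

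Set
$$D=J+2,\quad\beta=\frac{\delta}{16D(Kn)^4},\quad T=\lceil\log_2(1/\beta)\rceil,\quad s=\Big\lfloor\frac n{2T+3}\Big\rfloor,$$
$$M=3B+3+\log(Kn),\qquad\tau=M\sqrt{\frac{2\log((m+1)/\beta)}s}.$$
If $s=0$, return the uniform predictor, which meets the bounds of Theorem 2 for large enough $C$. Otherwise, form $2T+3$ disjoint blocks of $s$ examples.

From now on, probability vectors lie in $\Delta_n=\{p\in\Delta:\min_kp_k\ge1/(Kn)\}$ and every $\|\theta_j\|\le B$. Let $\widehat b$ be the mean feature vector of the first block, and define $\widehat h_j,\widehat F_j$ with $\widehat b$ in place of $b$. Then $|\widehat h_j|\le M$. Moreover, $\widehat h_j$ is $3$-Lipschitz in $\theta_j$, $1$-Lipschitz in $\mu_{i(j)}$, and $Kn$-Lipschitz in $(p,\mu)$.

A *configuration* on a list $S=(x_1,\dots,x_s)$ is a tuple $u=(p_1,\dots,p_s,\mu,\theta)$. Its values are
$$F_j^S(u)=\frac1s\sum_{i=1}^s\widehat h_j(p_i,\mu,\theta_j;x_i).$$
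In every convex minimization below, ties are broken by least Euclidean norm. The selected solutions are unique, and they are measurable by the measurable maximum theorem. Selected configurations are also *equivariant*: permuting the list permutes the $p_i$ and leaves $(\mu,\theta)$ unchanged.

**Algorithm 1.**

1. **Set a loss target.** On the second block, compute $v_0=\min\{F_0^S:F_j^S\le3\tau\ (j\ge1)\}$, with $v_0=0$ if this is infeasible. Set $v_j=0$ for $j\ge1$.

2. **Project and average.** Start from $(q_0,\mu^0)=(\mathbb U,0)$. For $t=0,\dots,T-1$:
   - For a list $S$, let $\Pi_t(S)$ be the configuration solving
   $$\min\ \frac1s\sum_i\|p_i-q_t(x_i)\|^2+\|\mu-\mu^t\|^2\quad\text{s.t.}\quad F_j^S\le v_j+(7+3t)\tau\quad(j\ge0).\tag{10}$$
   If (10) is infeasible, take $p_i=q_t(x_i)$, $\mu=\mu^t$ and $\theta=0$.
   - Let $q^S(x)$ be the first probability vector of $\Pi_t(x,x_2,\dots,x_s)$, and let $\mu^S$ be the target vector of $\Pi_t(S)$.
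   - Let $(q_{t+1},\mu^{t+1})$ be the average of $(q^S,\mu^S)$ over two fresh blocks.

3. **Convert to parametric form.** Fix $\widehat\mu=\mu^T$. Start from $\theta^1=0$ and uniform weights $\pi^1$ on $\{0,\dots,m\}$. For each input $x_i$ of the last block:
   - Let $\mathbb P^i(x)$ minimize $\sum_j\pi^i_j\widehat h_j(p,\widehat\mu,\theta^i_j;x)$ over $\Delta_n$.
   - Compute $a^i_j=\widehat h_j(\mathbb P^i(x_i),\widehat\mu,\theta_j^i;x_i)-\widehat h_j(q_T(x_i),\widehat\mu,\theta_j^i;x_i)$.
   - Set $\pi_j^{i+1}\propto\pi_j^ie^{\eta a^i_j}$, where $\eta=\sqrt{8\log(m+1)/s}\,/(4M)$.
   - Obtain $\theta_j^{i+1}$ by a projected subgradient step of size $B/(3\sqrt s)$ on $\widehat h_j(q_T(x_i),\widehat\mu,\cdot\,;x_i)$.

4. **Return** $\widehat{\mathbb P}=\frac1s\sum_i\mathbb P^i$ and $\widehat\mu$.

The predictor $\mathbb P^i$ has multipliers $\lambda_j=\pi_j^i/\pi_0^i$. The functions $q_t$ are evaluated only at training inputs. Storing those values, the algorithm solves $O(nT)$ convex programs of polynomial size.

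### B.2 Proof of Theorem 2

We begin with the last assertion. Under its hypotheses $V\le\log K$. For a feasible pair with $R_0\le\log K$, Lemma 1 gives $\theta$ with $F_j=R_j$ for all $j$, $\rho\|\theta_0\|\le\log K$, and $\rho\|\theta_j\|\le3$ for $j\ge1$. Thus $V_B\le V$. The reverse inequality follows from $R_j\le F_j$.

The main argument uses the following lemma, in which $\widehat b$ is fixed.

**Lemma 2.** *Let $S=(X_1,\dots,X_s)$ be independent draws from $P_X$, and let $u(S)$ be an equivariant configuration. Define $\bar u=(\bar q,\mathbb E\mu,\mathbb E\theta)$, where $\bar q(x)=\mathbb E[p_1\mid X_1=x]$. Then, for all $j$,*
$$\widehat F_j(\bar u)\le\mathbb E\,F_j^S(u(S))+\tau.$$

*Proof.* Symmetry and conditional Jensen's inequality give
$$\mathbb EF_j^S=\mathbb E\,\widehat h_j(p_1,\mu,\theta_j;X_1)\ge\mathbb E\,\widehat h_j\big(\bar q(X_1),\mathbb E[\mu|X_1],\mathbb E[\theta_j|X_1];X_1\big).$$
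The $s$ variables $\mathbb E[\theta_j|X_i]-\mathbb E\theta_j$ are projections of $\theta_j$ onto mutually orthogonal subspaces of $L^2$, and they have equal norms. Bessel's inequality gives $\mathbb E\|\mathbb E[\theta_j|X_1]-\mathbb E\theta_j\|^2\le B^2/s$. The corresponding bound for $\mu_{i(j)}$ is $1/s$. Replacing both conditional means by unconditional means thus costs at most $(3B+1)/\sqrt s\le\tau$. ∎

We repeatedly use the identity $\exp(-s\tau^2/(2M^2))=\beta/(m+1)$. By the Hoeffding–Azuma inequality, this bounds the probability that an average of $s$ variables in $[-M,M]$ deviates from the average of their conditional means by more than $\tau$ in a given direction. By McDiarmid's inequality, the same bound applies to a function of $S$ with bounded differences $2M/s$.

**The loss target is small.** We have $\mathbb E\|\widehat b-b\|\le1/\sqrt s$, and this norm has bounded differences $2/s$. With probability at least $1-\beta$,
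$$B\|\widehat b-b\|\le B\big(1+\sqrt{2\log(1/\beta)}\big)/\sqrt s\le\tau.$$
Fix a first block in this event. Then $|\widehat F_j-F_j|\le\tau$ everywhere.

Take a feasible triple for $V_B$ with $F_0\le V_B+1/n$, and mix its predictor with weight $1/n$ of $\mathbb U$. The mixture has values in $\Delta_n$. Mixing raises $F_0$ by at most $2/n$ and every other $F_j$ by at most $4/n$. Since $4/n\le\tau$, the resulting triple has $\widehat F_0\le V_B+2\tau$ and $\widehat F_j\le2\tau$ for $j\ge1$. Restrict it to the second block. With probability at least $1-\beta$, the program of step 1 is then feasible and
$$v_0\le V_B+3\tau.\tag{11}$$

**The loss target is nearly attainable.** Let $v^*=\inf\{\widehat F_0:\widehat F_j\le6\tau\ (j\ge1)\}$, which is finite. Every triple satisfies
$$\max\{\widehat F_0-v^*+6\tau,\widehat F_1,\dots,\widehat F_m\}\ge6\tau.$$
These functions are convex. By the separating hyperplane theorem, there is a probability vector $\xi$, not depending on the second block, such that every triple satisfies
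$$\xi_0(\widehat F_0-v^*+6\tau)+\sum_{j\ge1}\xi_j\widehat F_j\ge6\tau.$$
Let $\Psi(S)$ be the minimum over configurations of this expression with $F_j^S$ in place of $\widehat F_j$. Lemma 2 gives $\mathbb E\Psi\ge5\tau$. Since $\Psi$ has bounded differences $2M/s$, we have $\Psi\ge4\tau$ with probability at least $1-\beta$.

At the solution of step 1, $F_j^S\le3\tau$ for all $j\ge1$. The weighted average can therefore reach $4\tau$ only if $v_0-v^*+6\tau\ge4\tau$. Hence $v^*\le v_0+2\tau$, and there is a triple $\bar u_0$ with
$$\widehat F_j(\bar u_0)\le v_j+6\tau\qquad(j\ge0).$$
Fix a second block for which this and (11) hold.

**Each round halves the squared distance to a good triple.** We construct triples $\bar u_t$, used only in the analysis, such that
$$\widehat F_j(\bar u_t)\le v_j+(6+3t)\tau\qquad(j\ge0).\tag{12}$$
Condition on all blocks used before round $t$, and assume (12). With probability at least $1-\beta$, the restriction of $\bar u_t$ to a fresh block is feasible for (10). Since $|v_j|\le M$,
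$$\mathbb EF_j^S(\Pi_t(S))\le v_j+(7+3t)\tau+2M\beta.$$
Let $\bar u_{t+1}$ be the triple that Lemma 2 associates with $\Pi_t$. As $2M\beta\le\tau$, it satisfies (12) at $t+1$.

Now work in the Hilbert space $L^2(P_X;\mathbb R^K)\times\mathbb R^J$, where pairs of predictors and targets have squared diameter at most $D$. Write $W_t=(q_t,\mu^t)$, and let $\overline W_t$ be the first two components of $\bar u_t$.

The random pair $(q^S,\mu^S)$ has mean $\overline W_{t+1}$. By symmetry, its expected squared distance from $W_t$ equals the expected objective of (10) at $\Pi_t(S)$. When the restriction of $\bar u_t$ is feasible, that objective is at most its value at this restriction. It is always at most $D$. Hence
$$\mathbb E\|(q^S,\mu^S)-W_t\|^2\le\|\overline W_t-W_t\|^2+\beta D.$$
The left side bounds the variance of $(q^S,\mu^S)$, and averaging two independent copies halves the variance. Thus
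$$\mathbb E\|W_{t+1}-\overline W_{t+1}\|^2\le\tfrac12\big(\|W_t-\overline W_t\|^2+\beta D\big).$$
Iterating gives $\mathbb E\|W_T-\overline W_T\|^2\le2^{-T}D+\beta D\le2\beta D$.

By Markov's inequality, $\|W_T-\overline W_T\|\le(Kn)^{-2}$ with probability at least $1-\delta/8$. Let $\bar\theta$ be the last component of $\bar u_T$. The $Kn$-Lipschitz property and (12) then yield
$$\widehat F_j(q_T,\widehat\mu,\bar\theta)\le v_j+(7+3T)\tau\qquad(j\ge0).\tag{13}$$

**Conversion costs at most $5\tau$.** Condition on all but the last block. The definition of $\mathbb P^i$ gives $\sum_j\pi^i_ja^i_j\le0$. The gains $a_j^i$ lie in an interval of length $4M$, so the exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives
$$\max_j\sum_ia_j^i\le4M\sqrt{s\log(m+1)/2}\le2s\tau.\tag{14}$$
For $3$-Lipschitz convex losses on the ball of radius $B$, projected subgradient descent from the origin with our step size has regret at most $3B\sqrt s\le s\tau$ (Zinkevich 2003).

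Put $\widehat\theta=\frac1s\sum_i\theta^i$. With probability at least $1-2\beta$, for every $j$,
$$\begin{aligned}
\widehat F_j(\widehat{\mathbb P},\widehat\mu,\widehat\theta)
&\overset{(a)}\le\frac1s\sum_i\widehat h_j(\mathbb P^i(x_i),\widehat\mu,\theta_j^i;x_i)+\tau\\
&\overset{(b)}\le\frac1s\sum_i\widehat h_j(q_T(x_i),\widehat\mu,\theta_j^i;x_i)+3\tau\\
&\overset{(c)}\le\frac1s\sum_i\widehat h_j(q_T(x_i),\widehat\mu,\bar\theta_j;x_i)+4\tau\\
&\overset{(d)}\le\widehat F_j(q_T,\widehat\mu,\bar\theta)+5\tau.
\end{aligned}$$
The steps are justified as follows:

- (a) uses convexity and the Hoeffding–Azuma inequality, since $(\mathbb P^i,\theta^i)$ is determined before $x_i$ is seen.
- (b) is (14).
- (c) is the subgradient regret bound.
- (d) is Hoeffding's inequality.

Combine this with (13), the bound $|\widehat F_j-F_j|\le\tau$, and Lemma 1. We obtain $R_j(\widehat{\mathbb P},\widehat\mu)\le v_j+(3T+13)\tau$ for all $j$. By (11), both conclusions of the theorem hold with error $(3T+16)\tau$. The total failure probability is at most $5\beta+\delta/8\le\delta$. Finally, $T=O(\Lambda)$ and $s=\Omega(n/\Lambda)$, so $(3T+16)\tau\le e_n$ for an absolute constant $C$. ∎
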